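# Near-Best Approximation of Linear Functionals in Instrumental Variables Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

In nonparametric instrumental variables problems, $\sqrt n$ estimation of a linear functional rests on the solvability of an integral equation. When the equation has no solution in a compact convex set of smooth weights, Santos (2011) suggests estimating the best approximating functional instead. We ask how close to best an approximation can be and remain $\sqrt n$ estimable. Suppose the representer of the functional is bounded and nonconstant, and the set of weights is large enough. Over smooth designs, the best mean square approximation then has minimax rate $n^{-1/4}$, and its efficiency bound can be infinite. We next let the approximation error exceed its minimum by a factor $1+\epsilon$, with $\epsilon$ small, and optimize over both estimands and estimators. For the mean square criterion with a discontinuous representer, as in consumer surplus, the risk is of exact order $\min\{n^{-1/4},(n\epsilon)^{-1/2}\}$. With a scalar regressor and an arbitrary first stage, the same order holds when the criterion is worst case bias over a Sobolev ball. For Lipschitz or bounded variation balls the order is $\min\{1,\epsilon^{-1}n^{-1/2}\}$. One subsample averaging construction attains all these rates when $\epsilon\ge n^{-1/2}$. For fixed $\epsilon>0$ it is asymptotically normal whenever the equation has no solution in the set. No identification, source or instrument strength condition is used.

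**Keywords:** Instrumental variables, pseudo-true parameters, bagging, minimax rates.

**JEL Codes:** C13, C14, C26.

## 1 Introduction

An instrument often carries too little information for the parameter a researcher has in mind, and a nearby parameter is reported in its place. We study how that substitute should be chosen in the model

$$Y=m_0(X)+U,\qquad E[U|Z]=0,\tag{1}$$

when the original target is $\langle\nu,m_0\rangle\equiv\int\nu(x)m_0(x)dx$ for a known representer $\nu$. Let $P$ be the law of $(Y,X,Z)$ and $f_X$ the density of $X$. Each bounded weight $\theta$ on the instrument identifies one linear functional:

$$b_P(\theta)\equiv E[Y\theta(Z)]=\langle S_P\theta,m_0\rangle,\qquad S_P\theta(x)\equiv E[\theta(Z)|X=x]f_X(x).\tag{2}$$

By Severini and Tripathi (2012), under regularity conditions the efficiency bound for the target is finite only if

$$S_P\theta=\nu\tag{3}$$

has a solution. Santos (2011) constructs a $\sqrt n$ asymptotically normal estimator when a solution lies in a compact set $\Theta$ of smooth functions. For the remaining case, his Remark 3.6 proposes replacing $\nu$ by its best mean square approximation in $S_P\Theta$. The remark asserts, without proof, that the resulting functional is $\sqrt n$ estimable. This case is important: (3) fails for consumer surplus whenever the density of $(X,Z)$ is smooth.

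We show that the assertion is false in general, and we determine how much approximation quality must be given up to make it true. For a norm $\|\cdot\|_P$ on functions of $x$, define

$$\Delta_P(\theta)\equiv\|\nu-S_P\theta\|_P,\qquad\delta(P)\equiv\min_{\theta\in\Theta}\Delta_P(\theta).$$

An *$\epsilon$-rule* on a model $\mathcal P$ is any map $P\mapsto\theta_P\in\Theta$ such that

$$\Delta_P(\theta_P)\le(1+\epsilon)\,\delta(P)\quad\text{for all }P\in\mathcal P.\tag{4}$$

Its estimand is $\tau(P)\equiv b_P(\theta_P)$. Because the slack is multiplicative, $\tau(P)$ equals the original target whenever (3) can be solved in $\Theta$. A fixed ridge penalty does not have this property. Our object of study is

$$\mathcal R_n(\epsilon)\equiv\inf_{\epsilon\text{-rules}}\ \inf_{\hat\tau}\ \sup_{P\in\mathcal P}E_P|\hat\tau-\tau(P)|,\tag{5}$$

where $\hat\tau$ is based on $n$ observations and the rule may depend on $n$. In the models of Section 2, and under the conditions of Theorem 5.1, we prove that

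$$\mathcal R_n(\epsilon)\asymp\frac{1}{\sqrt n\,(\epsilon+n^{-1/2})^{1-p}}.\tag{6}$$

Here $p=1/2$ for the two inner product criteria we consider, and $p=0$ for the other two. Exact optimality therefore costs either half of the exponent or uniform consistency altogether, while any fixed slack restores the parametric rate.

The upper bound has a simple explanation. Suppose $\Delta_P$ can be estimated from $k$ observations with error $k^{-1/2}$, and let $\tilde\theta$ minimize the estimate. By convexity, $E[\tilde\theta]$ satisfies (4) once $k$ is of order $(\epsilon\delta(P))^{-2}$. Averaging $b_P(\tilde\theta)$ over subsamples of size $k$ leaves an error of $\sqrt{k/n}$ times the dispersion of $b_P(\tilde\theta)$. That dispersion is $O(\delta(P))$, since every near minimizer approximates the same target. The unknown $\delta(P)$ cancels, leaving $1/(\epsilon\sqrt n)$. The remaining difficulty is to learn $k$ from the data without losing either this rate or asymptotic normality.

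The closest earlier work, besides Santos (2011), is Shen et al. (2026). They develop debiased inference for functionals of exact least squares solutions over linear spaces, under range and source conditions. Exact projections also define the estimands in Ai and Chen (2007), Babii and Florens (2017) and Escanciano and Li (2021). When (3) holds, Kallus et al. (2021) bound the error of plug-in minimax estimators, Bennett et al. (2023) obtain normality under source conditions, and Graham and Rotnitzky (2026) show that pathwise differentiability can fail. We know of no earlier result that optimizes over the estimand as in (5).

Several of our tools are borrowed. Subsample averaging is a form of bagging (Breiman, 1996; Bühlmann and Yu, 2002). Buja and Stuetzle (2016) observe that a functional bagged at a fixed resample size is smooth, and Andrews and Mikusheva (2022) use bagging to smooth GMM under weak identification. That near-best approximants can be more stable than best ones is familiar in approximation theory (Alimov and Tsar'kov, 2016). Our $n^{-1/4}$ bound is a statistical counterpart of the sensitivity of least squares with a nonzero residual (Wedin, 1973).

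Section 2 presents the models and criteria. Section 3 constructs the rule and its estimator, and Section 4 gives their risk and limiting distribution. Section 5 contains the lower bounds and the main result, and Section 6 concludes. Proofs are collected in the appendix.

## 2 Examples

Throughout, $X\in[0,1]^{d_x}$, $Z\in[0,1]^{d_z}$, $L\ge2$ is a constant, and $\|\cdot\|_{\infty,s}$ is the Hölder norm of order $s$. The first example uses the criterion in Remark 3.6 of Santos (2011).

**Example 2.1 (Mean square).** Let $\|g\|_P^2=\int g^2f_X$ and fix $s\ge d_x$. The model $\mathcal P$ consists of all laws satisfying (1) for which $(X,Z)$ has a density $f$ and

$$\sup_z\|f(\cdot,z)\|_{\infty,s}\le L,\qquad f_X\ge1/L,\qquad\int m_0^2/f_X\le1,\qquad E[Y^2]\le L.$$

We call $\nu$ *discontinuous* if it is not almost everywhere equal to a continuous function. The consumer surplus representer $1\{x\le q\}$, with $0<q<1$, is the leading case. ■

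When more is known about $m_0$, an approximation can be judged by the largest bias it may cause.

**Example 2.2 (Worst case bias).** Let $d_x=1$ and $\|g\|_P=\sup_{m\in\mathcal M}|\langle g,m\rangle|$. Write $\bar g=\int_0^1g$ and $G_g(x)=\int_0^x(g-\bar g)$. Integration by parts gives the norm for three choices of $\mathcal M$:

| Class | Restrictions on $m$ | Norm of $g$ |
|---|---|---|
| Sobolev | $\bar m^2+\int(m')^2\le1$ | $(\bar g^2+\int G_g^2)^{1/2}$ |
| Lipschitz | $\lvert\bar m\rvert\le1$, Lipschitz constant at most 1 | $\lvert\bar g\rvert+\int\lvert G_g\rvert$ |
| Bounded variation | $\lvert\bar m\rvert\le1$, right continuous, total variation at most 1 | $\lvert\bar g\rvert+\sup\lvert G_g\rvert$ |

After rescaling, the last class covers bounded monotone demand curves. The model $\mathcal P$ consists of all laws satisfying (1) with $m_0\in\mathcal M$, $E[Y^2]\le L$ and $X$ having a density. The dependence between $X$ and $Z$ is unrestricted. ■

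## 3 Nuisance Parameter

We build $\theta_P$ in two steps. We first average the minimizer of a sample criterion over samples of a given size. We then choose that size, roughly as the smallest at which the failure of (3) is clearly visible.

### 3.1 Criterion Functions

The following assumptions are imposed for all $P\in\mathcal P$, with constants that do not depend on $P$.

**Assumption 3.1.** (i) $\{Y_i,X_i,Z_i\}_{i=1}^n$ is i.i.d. with law $P$, model (1) holds, $X$ has a density and $E[Y^2]\le L$; (ii) $\nu$ is bounded; (iii) $\Theta$ is nonempty, convex, closed under $\|\cdot\|_\infty$ and bounded under $\|\cdot\|_{\infty,\alpha}$ for some $\alpha>d_z/2$.

**Assumption 3.2.** (i) $\|\nu\|_P\le K$ and $\|S_P\theta\|_P\le K\|\theta\|_\infty$ for continuous $\theta$, and $|\langle g,m_0\rangle|\le\|g\|_P$ on the span of these functions; (ii) For each $k\ge1$ there is a function $\hat\Delta_k(\theta)$, continuous in $\theta$ and measurable in $\{X_i,Z_i\}_{i=1}^k$, such that for known $\kappa>0$ and $\gamma\in(0,1/2]$,

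$$E\Big[\sup_{\theta\in\Theta}|\hat\Delta_k(\theta)-\Delta_P(\theta)|^2\Big]\le\kappa^2k^{-2\gamma}.$$

Assumption 3.1(iii) is the restriction on $\Theta$ in the main theorem of Santos (2011), except that $\Theta$ need not contain a solution of (3). It makes $\Theta$ compact under $\|\cdot\|_\infty$. Assumption 3.2(i) implies that the estimand of any $\epsilon$-rule satisfies

$$|\tau(P)-\langle\nu,m_0\rangle|\le(1+\epsilon)\delta(P).$$

Assumption 3.2(ii) concerns only the criterion. Its minimizers need not be unique or converge.

**Proposition 3.1.** *Let Assumption 3.1 hold. Then Assumption 3.2 holds with $\gamma=1/2$ in Example 2.2. In Example 2.1 it holds with $\gamma=1/4$, and with $\gamma=1/2$ if $\nu$ is discontinuous.*

### 3.2 Element Selection

Fix $\epsilon\in(0,1]$, and for $j=0,1,\dots$ set

$$A\equiv4\kappa/\epsilon,\qquad h_j\equiv2^{-j},\qquad k_j\equiv\lceil h_j^{-1/\gamma}\rceil.$$

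Let $\tilde\theta_j$ be a measurable minimizer of $\hat\Delta_{k_j}$ on $\Theta$, and $\tilde\delta_j$ the minimum value. Denote their expectations by $\vartheta_j\equiv E[\tilde\theta_j]\in\Theta$ and $D_j\equiv E[\tilde\delta_j]$.

Take a continuously differentiable function $\chi$ that equals zero on $(-\infty,1]$, equals one on $[2,\infty)$, and satisfies $0\le\chi'\le2$. When $\delta(P)>0$, define

$$\chi_j\equiv\chi\Big(\frac{D_j}{Ah_j}\Big),\qquad\pi_j\equiv\chi_j\prod_{i<j}(1-\chi_i),\qquad\theta_P\equiv\sum_{j\ge0}\pi_j\vartheta_j.\tag{7}$$

When $\delta(P)=0$, let $\theta_P$ be any solution of (3) in $\Theta$.

**Lemma 3.1.** *Under Assumptions 3.1 and 3.2, the map $P\mapsto\theta_P$ is an $\epsilon$-rule. If $\delta(P)>0$, the $\pi_j$ sum to one and at most four of them are nonzero.*

The representer $S_P\theta_P$ depends only on the law of $(X,Z)$. The estimand is thus a linear functional of $m_0$, and it does not change with $n$. It does depend on the choices of $\kappa$, $\chi$ and $\tilde\theta_j$, all of which preserve (4).

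To estimate it, let $J\equiv\max\{j:k_j\le n\}$. For $j\le J$, let $\hat\vartheta_j$ and $\hat D_j$ be the averages of $\tilde\theta_j$ and $\tilde\delta_j$ over all ordered $k_j$-tuples of distinct observations. Put $\hat\chi_j\equiv\chi(\hat D_j/(Ah_j))$ for $j<J$ and $\hat\chi_J\equiv1$, and form $\hat\pi_j$ as in (7). The estimator is

$$\hat\theta\equiv\sum_{j\le J}\hat\pi_j\hat\vartheta_j,\qquad\hat\tau\equiv\frac1n\sum_{i=1}^nY_i\hat\theta(Z_i).\tag{8}$$

No remainder correction is needed, and $m_0$ is never estimated.

### 3.3 Computational Aspects

The average over all tuples may be replaced by an average over $\lfloor n/k_j\rfloor$ disjoint blocks. This at most doubles the variance bound used in the proof of Theorem 4.1, so that theorem remains valid. In our examples each $\tilde\theta_j$ solves a convex program. The block version needs $O(n)$ such programs, most of them on very few observations.

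## 4 Risk and Asymptotic Normality

Set $p=1/2$ if every $\|\cdot\|_P$ is an inner product norm, and $p=0$ otherwise. Thus $p=1/2$ in the mean square and Sobolev cases, and $p=0$ in the Lipschitz and bounded variation cases.

**Theorem 4.1.** *Let Assumptions 3.1 and 3.2 hold. There is a constant $C$ such that, for all $n\ge1$ and $\epsilon\in(0,1]$, the rule (7) and the estimator (8) satisfy*

$$\sup_{P\in\mathcal P}E_P|\hat\tau-\tau(P)|\le C\,n^{-\gamma}\epsilon^{p-1}.\tag{9}$$

*Moreover, $\mathcal R_n(\epsilon)\le Cn^{-\gamma}(\epsilon+n^{-\gamma})^{p-1}$ for all $\epsilon\in[0,1]$.*

The bound is uniform over laws at which (3) holds, nearly holds, or fails badly. At a fixed law where it fails, the estimator is $\sqrt n$ asymptotically normal for every value of $\gamma$. To describe the limit, let $c_j$ be the partial derivative of $\sum_i\pi_ib_P(\vartheta_i)$ with respect to $D_j$. Put $V_j\equiv\pi_jb_P(\tilde\theta_j)+c_j\tilde\delta_j$, which is zero for all but finitely many $j$, and define

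$$\zeta(x,z)\equiv\sum_j\sum_{l=1}^{k_j}\big\{E[V_j|X_l=x,Z_l=z]-E[V_j]\big\}.$$

**Theorem 4.2.** *Let Assumptions 3.1 and 3.2 hold, and fix $\epsilon\in(0,1]$ and $P\in\mathcal P$ with $\delta(P)>0$. Then*

$$\sqrt n\{\hat\tau-\tau(P)\}=\frac1{\sqrt n}\sum_{i=1}^n\{Y_i\theta_P(Z_i)-\tau(P)+\zeta(X_i,Z_i)\}+o_p(1)\xrightarrow{\ \mathcal L\ }N(0,\sigma^2),$$

*where $\sigma^2\equiv\mathrm{Var}(Y\theta_P(Z)+\zeta(X,Z))<\infty$.*

By Proposition 3.1, this covers Example 2.1 for every bounded $\nu$. The conclusion sought in Remark 3.6 of Santos (2011) therefore holds at these laws once "best" is weakened to "within a factor $1+\epsilon$ of best."

**Remark 4.1.** We have $\sigma^2\ge E[\theta_P^2(Z)\mathrm{Var}(Y|X,Z)]$. When $\sigma>0$, inference does not require an estimate of $\zeta$. Compute (8) on each of a fixed number $N\ge2$ of disjoint subsamples of equal size. The usual $t$-statistic of the $N$ values, centered at $\tau(P)$, converges to Student's law with $N-1$ degrees of freedom. This statement is pointwise in $P$, and we do not claim normality when $\delta(P)=0$. Conservative intervals that are valid uniformly follow from (9) and Markov's inequality. ■

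## 5 Lower Bounds

### 5.1 Main Result

We now show that no other definition of the estimand does better. This requires one nondegeneracy condition.

**Assumption 5.1.** (i) $\nu$ is not almost everywhere constant; (ii) For $\bar\nu\equiv\int\nu$, there are $u_0>0$ and a continuous $\psi$ with $\int\psi=0$ and $\int\psi^2=1$ such that $\bar\nu\pm u_0\psi\in\Theta$.

Part (ii) holds for any Hölder ball centered at zero with radius greater than $|\bar\nu|$.

**Theorem 5.1.** *Let Assumptions 3.1 and 5.1 hold. There are $\epsilon_0>0$ and $n_0$ such that the following hold uniformly in $0\le\epsilon\le\epsilon_0$ and $n\ge n_0$.*

*(i) In Example 2.1, $\mathcal R_n(0)\asymp n^{-1/4}$.*

*(ii) In Example 2.1 with discontinuous $\nu$, and in the Sobolev case of Example 2.2,*
$$\mathcal R_n(\epsilon)\asymp\min\{n^{-1/4},(n\epsilon)^{-1/2}\}.$$

*(iii) In the Lipschitz and bounded variation cases of Example 2.2,*
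$$\mathcal R_n(\epsilon)\asymp\min\{1,\epsilon^{-1}n^{-1/2}\}.$$

*In (ii) and (iii), the rule (7) and the estimator (8) attain the rate whenever $\epsilon\ge n^{-1/2}$.*

The best mean square approximation of $\nu$ is unique, so part (i) is the minimax rate for the functional proposed by Santos (2011). By part (iii), an exactly best approximation under the Lipschitz or bounded variation criterion has no uniformly consistent estimator, however ties are broken.

**Remark 5.1.** The lower bounds use uniform marginals, a known smooth $m_0$ and independent normal errors. The difficulty therefore comes from the dependence of the estimand on the first stage. For $p=1/2$, a first stage direction of strength $\varsigma$ need only be perturbed by order $\varsigma^2+\epsilon$ toward the residual in order to reverse the weight that every $\epsilon$-rule places on it. The estimand then moves by order $\varsigma$. ■

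### 5.2 The Efficiency Bound

Theorem 5.1 concerns worst case risk, whereas Santos (2011) judges $\sqrt n$ estimability by the efficiency bound at a fixed law. His Assumption 4.1(i) also contains a source condition, which holds if $m_0(x)=E[\tilde v(Z)|X=x]f_X^2(x)$ for some $\tilde v\in\Theta$. Neither feature rescues the best approximation. We show this for consumer surplus, with the set $\Theta$ of his Proposition 3.1.

**Proposition 5.1.** *In Example 2.1, let $d_x=d_z=1$ and $\nu(x)=1\{x\le q\}$ with $0<q<1$. Let $\Theta$ be the set of functions whose supremum norm and Lipschitz constant are at most $B$, where $B\ge2$. There is a $P_0\in\mathcal P$ such that:*

*(i) $(X,Z)$ has an infinitely differentiable density with uniform marginals, $m_0$ is affine, and the source condition above holds;*

*(ii) The Cramér–Rao bounds for the best approximating functional, over smooth one dimensional submodels through $P_0$ along which (i) holds, are unbounded.*

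*Hence this functional has no regular $\sqrt n$ consistent estimator at $P_0$.*

## 6 Conclusion

When an instrument cannot deliver the desired functional, the closest functional it can deliver may itself be hard to estimate. In the settings of Theorem 5.1(ii)–(iii), any fixed proportional slack restores a uniform $\sqrt n$ rate, and subsample averaging achieves the best possible dependence on the slack. One case in our examples remains unresolved. Under the mean square criterion with continuous $\nu$ and fixed $\epsilon>0$, we have proved normality at each law with $\delta(P)>0$, but we have not determined the uniform rate.

## APPENDIX A - Notation and Definitions

| Symbol | Meaning |
|---|---|
| $a\lesssim b$ | $a\le Cb$, with $C$ independent of $n$, $k$, $j$, $\epsilon$ and $P$ |
| $a\asymp b$ | $a\lesssim b$ and $b\lesssim a$ |
| $\lVert V\rVert_2$ | $(E[V^2])^{1/2}$ for a random variable $V$ |
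| $\theta^*$, $\tau^*$ | A minimizer of $\Delta_P$ on $\Theta$, and $b_P(\theta^*)$ |
| $H$ | The $L^2$ Sobolev space on $[0,1]^{d_z}$ of a fixed order in $(d_z/2,\alpha)$ |
| $\xi(z)$ | The element of $H$ with $\theta(z)=\langle\theta,\xi(z)\rangle_H$ for all $\theta\in H$ |

We drop $P$ from $\delta(P)$, $\tau(P)$, $b_P$, $S_P$ and $\Delta_P$ when it is clear. By the standard embeddings, $\Theta$ is bounded in $H$ and $\sup_z\|\xi(z)\|_H<\infty$. The variance formula for an average in $H$ therefore gives

$$E\Big[\sup_{\theta\in\Theta}\Big|\frac1n\sum_{i=1}^nY_i\theta(Z_i)-b(\theta)\Big|\Big]\lesssim n^{-1/2}.\tag{10}$$

We use two results of Hoeffding (1948). Let $\bar V$ be the average of a square integrable statistic $V$ of $k$ observations over all ordered $k$-tuples of distinct observations. First, $\mathrm{Var}(\bar V)\le(k/n)\mathrm{Var}(V)$. Second, for fixed $k$, $\bar V$ is asymptotically linear with influence function $w\mapsto\sum_{l\le k}\{E[V|W_l=w]-E[V]\}$, where $W_l\equiv(Y_l,X_l,Z_l)$.

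## APPENDIX B - Proofs of Results

**Lemma B.1.** *Let Assumptions 3.1 and 3.2(i) hold, and let $\theta\in\Theta$ satisfy $\Delta(\theta)\le\delta+e$. Then $|b(\theta)-\tau^*|\le2\delta+e$. If $p=1/2$, then also $|b(\theta)-\tau^*|^2\le\Delta^2(\theta)-\delta^2\le2\delta e+e^2$.*

**Proof:** By (2) and Assumption 3.2(i), $|b(\theta)-\tau^*|\le\|S\theta-S\theta^*\|_P$. The first claim follows from the triangle inequality. For an inner product norm, $S\theta^*$ is the projection of $\nu$ on the convex set $S\Theta$. Hence $\|S\theta-S\theta^*\|_P^2\le\Delta^2(\theta)-\delta^2$. ■

**Lemma B.2.** *In Example 2.1 under Assumption 3.1, for each $k\ge1$ there is a nonnegative $\hat Q_k(\theta)$, continuous in $\theta$ and based on $\{X_i,Z_i\}_{i\le k}$, with $E[\sup_\Theta|\hat Q_k-\Delta^2|^2]\lesssim1/k$.*

**Proof:** For $k=1$ take $\hat Q_k=0$. Otherwise split the observations into parts of sizes $k',k''\asymp k$. Partition $[0,1]^{d_x}$ into $N\asymp\sqrt k$ equal cubes. Let $\Pi$ be the $L^2(dx)$ projection on piecewise polynomials of degree at most $\lfloor s\rfloor$. Its kernel satisfies $|\Pi(x,x')|\lesssim N$ and vanishes unless $x$ and $x'$ share a cube. Also $\|\Pi g-g\|_\infty\lesssim N^{-s/d_x}\|g\|_{\infty,s}$.

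Define the $H$-valued functions

$$\mu(x)=\int\xi(z)f(x,z)dz,\qquad\hat\mu(x)=\frac1{k'}\sum_{i\le k'}\Pi(x,X_i)\xi(Z_i),\qquad e=\hat\mu-\mu,$$

so that $S\theta(x)=\langle\theta,\mu(x)\rangle_H$. Since $s\ge d_x$, we have $\sup_x\|E[e(x)]\|_H\lesssim k^{-1/2}$. The summands of $\hat\mu(x)$ have second and fourth moments $O(N)$ and $O(N^3)$, because $f_X\le L$. Expanding the fourth moment of their centered sum gives

$$\sup_xE\|e(x)\|_H^4\lesssim N^2/k^2+N^3/k^3+k^{-2}\lesssim1/k.\tag{11}$$

Let $\mathbb P''$ be the empirical measure of the second part, and set $\hat Q_k(\theta)=\mathbb P''(\nu-\langle\theta,\hat\mu\rangle_H)^2$. Put $g=(\nu,-\mu)$ and $\hat g=(\nu,-\hat\mu)$, with values in $\mathbb R\times H$. Then $\hat Q_k(\theta)$ and $\Delta^2(\theta)$ are the quadratic forms of $\mathbb P''(\hat g\otimes\hat g)$ and $P(g\otimes g)$ at the bounded vector $(1,\theta)$. In Hilbert–Schmidt norm,

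$$\sup_\Theta|\hat Q_k-\Delta^2|\lesssim\|(\mathbb P''-P)(\hat g\otimes\hat g)\|+\Big\|\int g\otimes e\,f_X\Big\|+\int\|e\|_H^2f_X.$$

Conditioning on the first part and using (11), the first term has second moment $O(1/k)$. So does the third, by (11) and Jensen's inequality. For the second term, $\int g\otimes\hat\mu\,f_X$ is the average of the bounded i.i.d. elements $\Pi(gf_X)(X_i)\otimes\xi(Z_i)$. Its bias as an estimator of $\int g\otimes\mu\,f_X$ is $O(k^{-1/2})$, so this term also has second moment $O(1/k)$. ■

**Proof of Proposition 3.1:** In Example 2.1, Assumption 3.2(i) follows from $\|g\|_P\le\|g\|_\infty$, $f\le L$ and the Cauchy–Schwarz inequality. Set $\hat\Delta_k=\hat Q_k^{1/2}$. Then $|\hat\Delta_k-\Delta|^2\le|\hat Q_k-\Delta^2|$, and Lemma B.2 gives $\gamma=1/4$.

All the functions $S_P\theta$ with $\theta\in\Theta$ lie in one Hölder ball. By the Arzelà–Ascoli theorem, its $L^2$ closure contains only continuous functions. If $\nu$ is discontinuous, $f_X\ge1/L$ therefore implies $\inf_{\mathcal P}\delta(P)>0$. The inequality $|\hat\Delta_k-\Delta|\le|\hat Q_k-\Delta^2|/\delta$ then gives $\gamma=1/2$.

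In Example 2.2, every $m$ in any of the three classes has $\|m\|_\infty\le2$ and total variation at most one. Since $\int|S\theta|\le\|\theta\|_\infty$ and $m_0\in\mathcal M$, Assumption 3.2(i) holds. With $\mathbb P_k$ the empirical measure, set

$$\hat\Delta_k(\theta)=\sup_{m\in\mathcal M}|\langle\nu,m\rangle-\mathbb P_k[\theta(Z)m(X)]|.$$

Writing $m(x)=m(0)+\int_{(0,1]}1\{x\ge u\}dm(u)$ shows that

$$\sup_\Theta|\hat\Delta_k-\Delta|\lesssim\sup_{u\in[0,1]}\|(\mathbb P_k-P)[\xi(Z)1\{X\ge u\}]\|_H.$$

Symmetrize with Rademacher signs, condition on the data, and sort the $X_i$ in decreasing order. The supremum is then at most $1/k$ times the largest norm of a partial sum of $k$ independent, centered, bounded elements of $H$. By Doob's inequality its second moment is $O(1/k)$. ■

**Proof of Lemma 3.1:** Let $\eta_j=\sup_\Theta|\hat\Delta_{k_j}-\Delta|$. Then

$$\|\eta_j\|_2\le\kappa h_j,\qquad|\tilde\delta_j-\delta|\le\eta_j,\qquad\Delta(\tilde\theta_j)\le\delta+2\eta_j.\tag{12}$$

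In particular $|D_j-\delta|\le\kappa h_j\le Ah_j/4$. Define $j_0=\min\{j\ge0:Ah_j<2\delta\}$ and $j_1=j_0+3$, both infinite if $\delta=0$. We have

$$D_j\le\tfrac34Ah_j\quad\text{for }j<j_0.\tag{13}$$

If $\delta>0$, then $Ah_{j_1}<\delta/4$, so that

$$D_{j_1}-2Ah_{j_1}\ge\tfrac7{16}\delta.\tag{14}$$

Thus $\chi_j=0$ for $j<j_0$ and $\chi_{j_1}=1$. The $\pi_j$ therefore sum to one and vanish outside $[j_0,j_1]$.

If $\pi_j>0$, then $D_j>Ah_j$, and so $\delta>\frac34Ah_j=3\kappa h_j/\epsilon$. Jensen's inequality and (12) give $\Delta(\vartheta_j)\le\delta+2\kappa h_j\le(1+\epsilon)\delta$. Convexity of $\Theta$ and $\Delta$ now yields (4). When $\delta=0$, (4) holds by definition. ■

**Proof of Theorem 4.1:** Write $r=n^{-\gamma}$. The definition of $J$ gives $r\le h_J<2r$. For $j\le J$ we have $\sqrt{k_j/n}\le(k_j/n)^\gamma\le2r/h_j$. Since $A=4\kappa/\epsilon\ge4\kappa$, it suffices by (10) to show

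$$E|b(\hat\theta)-\tau|\lesssim A^{1-p}r.\tag{15}$$

*Step 1: Moment bounds.* Define

$$a_j=b(\hat\vartheta_j)-\tau^*,\qquad t_j=b(\vartheta_j)-\tau^*,\qquad w_j=\delta^{1-p}h_j^p+h_j.$$

Lemma B.1 and (12) give $\|b(\tilde\theta_j)-\tau^*\|_2\lesssim w_j$. Hence $|t_j|\lesssim w_j$ for every $j$. For $j\le J$, linearity of $b$ and Hoeffding's variance bound give

$$\|a_j\|_2\lesssim w_j,\qquad\|a_j-t_j\|_2\lesssim rw_j/h_j,\qquad\|\hat D_j-D_j\|_2\lesssim r.\tag{16}$$

We also have $\delta\lesssim Ah_j$ for all $j\le j_1$. If $j_0\ge1$, this follows from the minimality of $j_0$. If $j_0=0$, it follows from $\delta\lesssim1\lesssim A$. For $j\ge j_0$ we have $h_j\lesssim\delta$. Consequently,

$$w_j\lesssim A^{1-p}h_j\quad(j\le j_1),\qquad w_j\lesssim\delta\quad(j\ge j_0).\tag{17}$$

*Step 2: Subsamples that are too small.* Let $j<\min\{j_0,J\}$. By (13), (16) and Chebyshev's inequality, $q_j\equiv P(\hat\chi_j>0)\lesssim r^2/(Ah_j)^2$. Hence

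$$E[\hat\pi_j|a_j|]\le q_j|t_j|+q_j^{1/2}\|a_j-t_j\|_2\lesssim r^2/h_j.$$

Summing the geometric series and using $h_J\ge r$, we obtain

$$E\Big[\sum_{j<\min\{j_0,J\}}\hat\pi_j|a_j|\Big]\lesssim r.\tag{18}$$

*Step 3: The case $j_1\ge J$.* Here $j_0\ge J-3$, so $h_j\le16r$ for all $j\ge\min\{j_0,J\}$. If $\delta>0$, (17) gives $|\tau-\tau^*|\le\max_{j_0\le j\le j_1}|t_j|\lesssim A^{1-p}r$. If $\delta=0$, then $\tau=\tau^*$.

In $b(\hat\theta)-\tau^*=\sum_{j\le J}\hat\pi_ja_j$, at most four terms are not covered by (18). By (16) and (17), each has $E|a_j|\lesssim A^{1-p}r$. This proves (15) in this case.

*Step 4: The case $j_1<J$.* Both sets of weights sum to one, so

$$b(\hat\theta)-\tau=\sum_{j<j_0}\hat\pi_ja_j+\sum_{j=j_0}^{j_1}\hat\pi_j(a_j-t_j)+\sum_{j=j_0}^{j_1}(\hat\pi_j-\pi_j)t_j+\sum_{j=j_1+1}^{J}\hat\pi_ja_j.$$

We bound the expected absolute value of each sum. The first is $O(r)$ by (18). The second is $O(A^{1-p}r)$ by (16) and (17). For the third,

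$$E|\hat\pi_j-\pi_j|\le\sum_{i\le j}E|\hat\chi_i-\chi_i|\lesssim\sum_{i\le j}\frac r{Ah_i}\lesssim\frac r{Ah_j}\lesssim\frac r\delta,$$

while $|t_j|\lesssim\delta$. The third sum is thus $O(r)$.

The fourth sum vanishes unless $\hat\chi_{j_1}<1$. By (14) and (16), this event has probability $O(r^2/\delta^2)$. Let $\bar\eta_j$ be the subsample average of $\eta_j$. The first part of Lemma B.1 gives $|a_j|\le2\delta+2\bar\eta_j$, and so

$$\Big\|\max_{j_1<j\le J}|a_j|\Big\|_2\le2\delta+2\kappa\sum_{j>j_1}h_j\lesssim\delta.$$

By the Cauchy–Schwarz inequality the fourth sum is $O(r)$. This completes the proof of (15), and hence of (9).

*Step 5: Small slack.* For $\epsilon\ge r$, the bound on $\mathcal R_n(\epsilon)$ follows from (9). For $\epsilon<r$, use the rule $\theta_P=\theta^*$, and replace $\hat\theta$ in (8) by a minimizer of $\hat\Delta_n$. Lemma B.1, Assumption 3.2(ii) and (10) bound the risk by $O(r^p)$. In this range $r^p\asymp r(\epsilon+r)^{p-1}$. ■

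**Proof of Theorem 4.2:** The index $j_1$ is finite and fixed, so $j_1<J$ for large $n$. By (14) and (16), $\hat\chi_{j_1}=1$ with probability tending to one. On that event,

$$\hat\tau=\sum_{j\le j_1}\hat\pi_j\hat T_j,\qquad\hat T_j\equiv\frac1n\sum_{i=1}^nY_i\hat\vartheta_j(Z_i).$$

The statistic $\hat T_j$ averages $Y_i\tilde\theta_j(Z_i)$ over $i$ and over the tuple on which $\tilde\theta_j$ is computed. The terms in which $i$ belongs to the tuple form a fraction $k_j/n$ of the total. Since $\Theta$ is bounded, they contribute $O_p(1/n)$. The other terms form $1-k_j/n$ times a U-statistic of order $k_j+1$, with a square integrable kernel and mean $b(\vartheta_j)$.

By Hoeffding's projection theorem, $\hat T_j$ is asymptotically linear with influence function

$$y\vartheta_j(z)-b(\vartheta_j)+\sum_{l\le k_j}\{E[b(\tilde\theta_j)|X_l=x,Z_l=z]-b(\vartheta_j)\}.$$

Similarly, $\hat D_j$ has influence function $\sum_{l\le k_j}\{E[\tilde\delta_j|X_l=x,Z_l=z]-D_j\}$. The sum $\sum_{j\le j_1}\hat\pi_j\hat T_j$ is a fixed continuously differentiable function of these finitely many statistics. The delta method gives the expansion, and the central limit theorem gives the limit. ■

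**Lemma B.3.** *Let $\nu$ be bounded and satisfy Assumption 5.1(i). Let $\|\cdot\|$ be a norm of Example 2.2, or the norm of Example 2.1 with $f_X=1$. Put $\nu^\circ=\nu-\bar\nu$ and $R=\|\nu^\circ\|>0$. There are a linear functional $\ell$, bounded nonzero functions $\rho$ and $\phi$ with integral zero, and constants $c_1>0$ and $c_2\ge0$ such that*

$$|\ell(g)|\le\|g\|,\qquad\ell(\nu^\circ)=R,\qquad\ell(1)=\ell(\phi)=0,\qquad\ell(\rho)>0,$$

*and, for all small $u\ge0$,*

$$\|\nu^\circ-u\rho\|\le R-c_1u,\qquad\|\nu^\circ\pm u\phi\|\le R+c_2u^2.$$

*If $p=1/2$, then $\rho$ and $\phi$ can be taken smooth. If $p=0$, one can take $c_2=0$.*

**Proof:** For the two inner product norms, let $\ell$ be the inner product with $\nu^\circ/R$. In both, constants are orthogonal to functions with integral zero. Choose smooth $\rho$ and $\phi\ne0$ with integral zero, $\ell(\rho)>0$ and $\ell(\phi)=0$. Expanding the squared norms gives the inequalities with $c_1=\ell(\rho)/2$ and $c_2=\|\phi\|^2/(2R)$.

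In the other two cases, take $\rho=\nu^\circ$ and $c_1=R$. The function $G=G_\nu$ is continuous, is not identically zero, and has $G(0)=0$. Take $\phi=\Phi'$ for a smooth $\Phi\ne0$ with compact support in $(0,1)$, so that $G_\phi=\Phi$.

In the Lipschitz case, let $\ell(g)=\int\mathrm{sgn}(G)G_g$. Choose $\Phi$ with $\int\Phi=0$, supported in a compact interval on which $G$ does not vanish. Then $\ell(\phi)=0$, and $\int|G\pm u\Phi|=\int|G|$ for small $u$.

In the bounded variation case, let $x^*$ maximize $|G|$ and put $\ell(g)=\mathrm{sgn}(G(x^*))G_g(x^*)$. Choose $\Phi$ supported where $|G|<R/2$. Then $\ell(\phi)=0$, and $\sup|G\pm u\Phi|=R$ for small $u$. ■

**Proof of Theorem 5.1:** The upper bounds in (ii) and (iii), and the final claim, follow from Proposition 3.1 and Theorem 4.1. For (i), let $\tilde\theta$ minimize $\hat Q_n$. Lemma B.1 gives

$$|b(\tilde\theta)-\tau^*|^2\le\Delta^2(\tilde\theta)-\delta^2\le2\sup_\Theta|\hat Q_n-\Delta^2|.$$

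Lemma B.2 and (10) then yield $\mathcal R_n(0)\lesssim n^{-1/4}$. It remains to prove the lower bound in (6), which we do for all cases at once.

*Step 1: A path of laws.* Use the objects of Lemma B.3, and set

$$T=C_0(\epsilon+n^{-1/2}),\qquad\varsigma=c_0T^p.$$

Choose $C_0\ge1$ large and $c_0>0$ small, so that

$$\epsilon R\le c_1u_0T/4,\qquad2c_2u_0^2\varsigma^2\le c_1u_0T/4.\tag{19}$$

The second inequality can be arranged because $\varsigma^2=c_0^2T$ if $p=1/2$, and $c_2=0$ if $p=0$.

The functions $1,\rho,\phi$ are linearly independent, as one sees by applying $\int$ and $\ell$. Hence there is a smooth $m_0$ with $\int m_0=\langle\rho,m_0\rangle=0<\langle\phi,m_0\rangle$. Scale it so that $\|m_0\|_\infty\le1$ and it meets the restriction of the example. For $|t|\le T$, let $P_t$ be the law under which $U\sim N(0,1)$ is independent of $(X,Z)$, and $(X,Z)$ has density

$$f_t(x,z)=1+\psi(z)\{\varsigma\phi(x)+t\rho(x)\}.$$

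Both marginals are uniform. For $c_0$ and $\epsilon_0$ small and $n_0$ large, we have $f_t\ge1/2$ and $P_t\in\mathcal P$. Under the same conditions, Lemma B.3 applies at $u=2u_0T$ and $u=2u_0\varsigma$.

*Step 2: Every $\epsilon$-rule changes sign along the path.* Write $\lambda(\theta)=\int\theta\psi$. Then

$$S_{P_t}\theta=\int\theta+\lambda(\theta)(\varsigma\phi+t\rho),\qquad b_{P_t}(\theta)=\lambda(\theta)\,\varsigma\,\langle\phi,m_0\rangle.\tag{20}$$

Applying $\ell$ to the residual shows that, for all $\theta\in\Theta$,

$$\Delta_{P_t}(\theta)\ge R-\lambda(\theta)\,t\,\ell(\rho).\tag{21}$$

At $t=\pm T$, the weight $\bar\nu\pm u_0\psi\in\Theta$ has residual

$$\tfrac12(\nu^\circ\mp2u_0\varsigma\phi)+\tfrac12(\nu^\circ-2u_0T\rho).$$

Therefore $\delta(P_{\pm T})\le R+2c_2u_0^2\varsigma^2-c_1u_0T$. By (19),

$$(1+\epsilon)\delta(P_{\pm T})\le R-c_1u_0T/2.$$

Comparing this with (21), every $\epsilon$-rule has $\pm\lambda(\theta_{P_{\pm T}})\ge c_1u_0/(2\ell(\rho))$. By (20), $\tau(P_T)-\tau(P_{-T})\gtrsim\varsigma$.

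*Step 3: Two close laws.* Cut $[-T,T]$ into $N=\lceil T\sqrt n\rceil\le2T\sqrt n$ equal intervals. The endpoints $t,t'$ of one of them satisfy $|\tau(P_t)-\tau(P_{t'})|\gtrsim\varsigma/N$. Since $|t-t'|\le2n^{-1/2}$, the Kullback–Leibler divergence between the two sample distributions is

$$\mathrm{KL}\le n\int\frac{(f_t-f_{t'})^2}{f_{t'}}\lesssim1.$$

For any estimator, the sum of its risks at the two laws is at least

$$|\tau(P_t)-\tau(P_{t'})|\int\min\{dP_t^n,dP_{t'}^n\}.$$

The integral is at least $\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Lemma 2.6). None of the constants depends on the rule, so

$$\mathcal R_n(\epsilon)\gtrsim\varsigma/N\gtrsim n^{-1/2}(\epsilon+n^{-1/2})^{p-1}.\qquad■$$

**Proof of Proposition 5.1:** All inner products and norms in this proof are those of $L^2[0,1]$.

*Step 1: A flat face of $\Theta$.* Let $\Omega\ge0$ be smooth with support in $(0,1/4)$, scaled so that $\omega=\Omega'$ has norm one. For every $\theta\in\Theta$,

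$$\langle\theta,\omega\rangle=-\int\theta'\Omega\le B\int\Omega\equiv\beta.\tag{22}$$

Equality holds for $\theta^\circ(z)=c^\circ-B\min\{z,1/4\}$, where $c^\circ$ is chosen so that $\int\theta^\circ=q$. Note that $\|\theta^\circ\|_\infty\le q+B/4<B$. Let $\psi_1,\psi_2,\dots$ be smooth orthonormal functions with integral zero and support in $(1/2,1)$. For each $k$ and all small $|\lambda|$, we have $\theta^\circ+\lambda\psi_k\in\Theta$.

*Step 2: The law $P_0$.* Put $a(x)=c_a(1/2-x)$ and $e=\nu-q-\beta a$. Then $\int e=0$. For small $c_a>0$,

$$\langle e,a\rangle=c_aq(1-q)/2-\beta c_a^2/12>0.$$

Choose disjoint sets $I_0,I_1,\dots$, each the union of an open interval to the left of $q$ and one to the right. On each of them, $1,e,a$ are linearly independent. We can therefore find smooth functions with integral zero, $\rho$ supported in $I_0$ and $\phi_k$ supported in $I_k$, such that

$$\langle\rho,e\rangle=1,\quad\langle\rho,a\rangle=0,\qquad\langle\phi_k,e\rangle=0,\quad\langle\phi_k,a\rangle>0,\quad\|\phi_k\|=1.$$

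Let $(X,Z)$ have density

$$f_0(x,z)=1+\omega(z)a(x)+\sum_{k\ge1}\varsigma_k\psi_k(z)\phi_k(x).$$

Take the $\varsigma_k>0$ so small that the series converges with all its derivatives and $\langle\phi_k,a\rangle/\varsigma_k\to\infty$. For $c_a$ and the $\varsigma_k$ small enough, $f_0>3/4$ and the Hölder bound of Example 2.1 holds strictly.

Let $m_0=ca$, with $c>0$ so small that $\|m_0\|_\infty\le1$ and $\tilde v=c\omega\in\Theta$. Let $U\sim N(0,1)$ be independent of $(X,Z)$. This defines $P_0$.

*Step 3: Submodels.* Fix $k$, and for small $|t|$ replace $f_0$ by $f_t=f_0+t\psi_k(z)\rho(x)$. The marginals remain uniform and $S_{P_t}\tilde v=ca=m_0$. Hence $P_t\in\mathcal P$, and (i) holds along the path. The Fisher information at $t=0$ is at most $2\|\rho\|^2$ for every $k$.

Define

$$g_t=\varsigma_k\phi_k+t\rho,\qquad\lambda_t=\frac t{\varsigma_k^2+t^2\|\rho\|^2},\qquad\theta_t=\theta^\circ+\lambda_t\psi_k.$$

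Then $S_{P_t}\theta_t=q+\beta a+\lambda_tg_t$, and the residual is $e_t=e-\lambda_tg_t$. It is orthogonal to $1$, to $g_t$, and to $\phi_l$ for all $l\ne k$. For small $|t|$ we also have $\theta_t\in\Theta$ and $\langle e_t,a\rangle>0$. By (22), for all $\theta\in\Theta$,

$$\langle e_t,S_{P_t}(\theta-\theta_t)\rangle=(\langle\theta,\omega\rangle-\beta)\langle e_t,a\rangle\le0.$$

Thus $S_{P_t}\theta_t$ is the best approximation of $\nu$, and the best approximating functional equals

$$\tau(P_t)=\tau(P_0)+c\,\lambda_t\varsigma_k\langle\phi_k,a\rangle.$$

Its derivative at $t=0$ is $c\langle\phi_k,a\rangle/\varsigma_k$, which diverges with $k$. This proves (ii).

By the convolution theorem (van der Vaart, 1998, Theorem 8.8), the limit law of a regular estimator would have, for each submodel, a normal convolution factor with variance equal to the Cramér–Rao bound. No probability law has normal factors of arbitrarily large variance. ■
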